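\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\gdmi}{\mathrm{GDMI}}
\newcommand{\bin}{\mathrm{Bin}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}
\title{Dominantly Truthful Multi-task Peer Prediction\\ with Jointly Informative Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-task peer prediction pays participants for unverifiable answers to a batch of similar multi-choice questions. Kong's DMI-Mechanism is dominantly truthful and informed-truthful with $2C$ tasks, where $C$ is the number of choices. Its incentives are strict only for a participant who has an \emph{informative peer}: one other participant with the same number of choices and a nonsingular joint distribution. For two participants this restriction is known to be unavoidable.

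We determine what replaces it for any number of participants. A set $A$ is an \emph{informative group} if each member's joint distribution with the rest of $A$ has full row rank. We keep Kong's model, in which tasks are i.i.d.\ and each participant applies one strategy independently to every task, and we let participant $j$ have her own number $C_j$ of choices. We give a detail-free mechanism in which, at every prior, truth-telling is dominant and the truthful profile pays everyone best. With $6+2\sum_{j\in A}(C_j-2)$ tasks, each member of an informative group $A$ strictly prefers the truth to every non-permutation strategy whenever the rest of $A$ is truthful. Pairs still need only $2C$ tasks, and binary groups of any size need only four. If the largest number of choices $C$ is at most the product of the others, then $3C$ tasks give everyone such an incentive at almost every prior.

Among mechanisms with a fixed number of tasks whose truthful profile pays everyone best at every prior, none gives any incentive to a participant outside all informative groups. For $n\ge 3+\log_2 C$ participants, our number of tasks for serving all informative groups is within two of the minimum in this class.
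\end{abstract}

\section{Introduction}

Rating sites and labeling platforms collect answers that nobody can check. Peer prediction rewards such answers by comparing them with each other. In its multi-task version, every participant answers the same batch of similar questions. One would like the payments to be
\begin{itemize}
\item \emph{dominantly truthful}: honesty is a best response to any strategies of the others, and it beats everything except relabeling when suitable peers are honest;
\item \emph{informed-truthful}: no strategy profile pays anyone more than the honest one, and uninformative profiles pay strictly less;
\item \emph{detail-free} and \emph{minimal}: the designer does not know the prior and asks only for the answers;
\item implementable with a fixed number of tasks that does not depend on the prior.
\end{itemize}

Kong's Determinant based Mutual Information (DMI) Mechanism \cite[Theorem 5.1]{K20} achieves all of this with $2C$ tasks. It compares participants two at a time. As a result, a participant has a strict incentive only if her signal and that of some \emph{single} peer have a square, nonsingular joint distribution matrix. This leaves out two situations.

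The first is that of different scales. Suppose one reviewer gives each restaurant one to five stars, while three others answer yes or no about its food, service and price. No determinant involves the first reviewer. Kong \cite{K20} asked whether a mechanism can handle different numbers of choices and keep all the other properties, and recently showed that for two participants the answer is no \cite{K26}.

The second is that of information spread over several peers. Each peer may confuse some of a participant's signals although together they distinguish all of them. In the extreme, signals are pairwise independent while each is a function of the rest, and DMI-Mechanism pays zero in expectation whatever anyone does.

One could merge all peers into one and pay the Gram determinant $\det(\mathbf{V}\mathbf{V}^\top)$ of the resulting rectangular joint distribution $\mathbf V$ \cite{CFKY,K26}. This keeps truth-telling dominant but loses informed truthfulness. For example, let participants 1 and 2 see the same fair bit and let participant 3 see an independent fair bit. Participant 1 earns $1/64$ when all are honest, and $1/16$ when participant 3 reports a constant. The difficulty is to find a polynomial reward that \emph{nobody's} lie can increase.

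\paragraph{Main contribution}
We work in the model of \cite{K20}, with i.i.d.\ tasks and consistent strategies, and allow $n$ participants with $C_1\ge\dots\ge C_n\ge 2$ choices.
\begin{itemize}
\item Mechanism (Theorem~\ref{thm:main}). GDMI-Mechanism keeps the incentive guarantees of DMI-Mechanism at $2C$ tasks and extends them from informative peers to \emph{informative groups}. A group $A$ needs at most $6+2\sum_{j\in A}(C_j-2)$ tasks, and a binary group needs four. If $n\ge3$ and $C_1\le C_2\cdots C_n$, then $\max\{2C_1,C_1+C_2+C_3\}$ tasks serve all participants at almost every prior. In the restaurant example this is ten tasks.
\item Optimality (Theorem~\ref{thm:opt}, Corollary~\ref{cor:opt}). Consider mechanisms with a fixed number of tasks whose truthful profile pays everyone best at every prior. None gives any incentive to a participant outside all informative groups. If $n\ge3+\log_2C_1$, none serves all informative groups with fewer than $4+2\sum_j(C_j-2)$ tasks.
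\end{itemize}
This answers Kong's question for every $n$. Strict incentives for all participants are compatible with the other properties exactly when $C_1\le C_2\cdots C_n$. When this holds and the $C_j$ are distinct, our mechanism serves everyone at almost every prior, although nobody ever has an informative peer. When the $C_j$ are equal, almost every prior already has informative peers, and our gain is on the remaining priors.

\paragraph{Main technical contribution}
We introduce Group Determinant based Mutual Information (GDMI). Each participant is given her own subset of the tasks, and her reports there enter through a determinant. A strategy $\bS$ then costs a factor $(\det\bS)^2$. Her other reports give context to her peers' determinants, and distorting them could raise the reward. We weight these reports by inverse factorials of letter counts, which caps the gain at $1/|\det\bS|$ however many of them there are. The net factor is at most $|\det\bS|\le1$. We then show how to choose the subsets so that the measure is positive, using only $C_j-2$ further tasks for each member $j$.

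\subsection{Roadmap}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:gdmi} develops the information measures. Section~\ref{sec:mech} gives the mechanism and the main theorem, and Section~\ref{sec:opt} gives the lower bounds. Section~\ref{sec:con} discusses what remains open.

\section{Related work}\label{sec:related}

\paragraph{Single-task}
Peer prediction began with Miller, Resnick and Zeckhauser \cite{MRZ}, whose designer knows the prior, and Prelec \cite{P04}, whose participants also report forecasts. We use neither resource.

\paragraph{Multi-task}
Dasgupta and Ghosh \cite{DG} and Shnayder et al.\ \cite{SAFP} obtain exact guarantees with few tasks given some knowledge of the correlations. Kong and Schoenebeck \cite{KS} propose paying an information measure that obeys the data processing inequality. We follow this paradigm. Kong \cite{K20} implements it with finitely many tasks by multiplying two independent estimates of a determinant, and our estimator uses the same device. Volume mutual information \cite{K22,K24} supplies further polynomial measures for pairs. It reads the determinant as a change of volume, as we do in inequality~\eqref{eq:volume}. Frongillo \cite{F26} shows that DMI-Mechanism keeps its truthful equilibrium, but not dominant or informed truthfulness, when strategies may depend on the whole batch.

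\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Reward & Strict incentives for & Truth pays all best & Tasks\\
\midrule
DMI \cite{K20} & informative pairs & yes & $2C$\\
Gram determinant \cite{CFKY,K26} & $j$ of full rank against the rest & no & $2C_j$\\
\midrule
\textbf{GDMI-Mechanism} & informative pairs & yes & $2C$\\
& informative binary groups & yes & $4$\\
& any informative group $A$ & yes & $6+2\sum_{j\in A}(C_j-2)$\\
\bottomrule
\end{tabular}
\caption{Detail-free rewards for which truth-telling is dominant among consistent strategies}
\end{table}

\paragraph{Limits of finitely many tasks}
Zheng, Yu and Chen \cite{ZYC} study which multi-task problems are elicitable. Aznag et al.\ \cite{A26} show that for two binary participants, squared DMI is the only mutual information, up to scale, with an unbiased estimator from four or five samples. They also study random numbers of samples, which our model excludes.

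The closest work is Kong \cite{K26}. It shows that a polynomial measure of two variables that vanishes at independence and obeys data processing in the row variable vanishes to second order where the row rank drops. This gives the lower bound $2C$ and the impossibility for two unequal alphabets. Our Lemma~\ref{lem:vanish} is that argument in the form we need. Our lower bounds add a way to apply it to all participants at once, and a prior on which the resulting costs add up.

\paragraph{Other measures}
Contracting copies of a tensor with determinants is a classical construction going back to Cayley \cite{Cay}. Full contractions yield entanglement monotones \cite{VDD}. Our contractions are in general partial, so they are not invariants, and their monotonicity depends on the weights. Its proof uses the standard data processing argument for the $\chi^2$-divergence \cite{Cs}. For three binary variables, the moment expansion in Lemma~\ref{lem:bin} corresponds to the known expression of the $2\times2\times2$ hyperdeterminant in cumulants \cite{SZ}.

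\section{Multi-task Peer Prediction with Informative Groups}\label{sec:model}

\paragraph{Basic notations}
Let $[C]=\{1,\dots,C\}$. For a word $x\in[C]^C$, let $\sgn(x)$ be its sign if it is a permutation of $[C]$, and $0$ otherwise. Sets of tasks are listed in increasing order. A \emph{transition matrix} is a nonnegative square matrix with unit row sums.

\begin{fact}[{\cite[Fact A.1]{K20}}]\label{fact:det}
A transition matrix $\bS$ has $|\det\bS|\le1$, with equality exactly when $\bS$ is a permutation matrix.
\end{fact}

\paragraph{Signals, mechanisms and strategies}
Each of $n\ge2$ agents performs the same $T$ tasks. On each task, agent $j$ observes a signal in $[C_j]$, where $C_j\ge2$, and reports an element of $[C_j]$. A \emph{mechanism} maps the reports to one real payment per agent. It may depend on $n$, $T$ and the $C_j$, but not on the prior. All our mechanisms are thus minimal and detail-free. The two assumptions of \cite{K20} are in force throughout.

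\begin{assumption}[A priori similar tasks]
The signal vectors of the $T$ tasks are independent copies of $X=(X_1,\dots,X_n)$, whose distribution $U$ is called the prior.
\end{assumption}

\begin{assumption}[Consistent strategy]
Agent $j$ chooses a $C_j\times C_j$ transition matrix $\bS_j$. On signal $c$ she reports $c'$ with probability $\bS_j(c,c')$, independently across tasks and agents.
\end{assumption}

The identity matrix is the \emph{truthful} strategy, and permutation matrices are \emph{permutation strategies}. The report vectors are independent copies of a vector $\hat X$.

For $j\in A\subseteq[n]$, let $W_j(A)\subseteq\R^{C_j}$ be the column space of the matrix
\[
\big(\Pr[X_j=c,\ X_{A\setminus\{j\}}=x]\big)_{c,x}.
\]
A function $\varphi:[C_j]\to\R$ is orthogonal to $W_j(A)$ exactly when $\E[\varphi(X_j)h(X_{A\setminus\{j\}})]=0$ for all $h$. If $A\subseteq A'$ then $W_j(A)\subseteq W_j(A')$.

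\begin{definition}[Informative group]
A nonempty set $A$ of agents is an informative group if $W_j(A)=\R^{C_j}$ for every $j\in A$.
\end{definition}

No singleton is informative. The informative pairs are exactly the informative peers of \cite{K20}. A union of informative groups is informative.

We separate the design goals into those required at every prior and those that depend on the prior.

\begin{definition}[Monotone and centered]
A mechanism is monotone if, at every prior, no strategy profile gives any agent a higher expected payment than the truthful profile. It is centered if all expected payments are zero whenever $\hat X_1,\dots,\hat X_n$ are mutually independent.
\end{definition}

Monotonicity is part of informed truthfulness as defined in \cite{K20}. Since any distribution of reports is itself a possible prior, monotonicity implies that, whatever the others play, a switch by one agent from the truth to another strategy raises nobody's expected payment. In particular, truth-telling is a dominant strategy.

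\begin{definition}[Strict reward]
At a given prior, a mechanism strictly rewards agent $i$ within a set $A\ni i$ if the following holds whenever the other members of $A$ are truthful, whatever the agents outside $A$ play. Truth-telling gives $i$ an expected payment that is positive and strictly higher than that of every non-permutation strategy.
\end{definition}

Suppose a monotone, centered mechanism strictly rewards $i$ within some set. Then the truthful profile pays $i$ strictly more than any profile with independent reports, and strictly more than any profile in which she uses a non-permutation strategy. Hence a monotone, centered mechanism that strictly rewards both members of every informative pair, within that pair, is individually rational, informed-truthful and dominantly truthful in the sense of \cite{K20}. Our goal is to replace ``pair'' by ``group''.

\section{Group Determinant based Mutual Information}\label{sec:gdmi}

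Throughout this section, $X^1,X^2,\dots$ are independent copies of $X$. We write $\bS\cdot_jX$ for the vector obtained by passing $X_j$ through the transition matrix $\bS$.

\begin{definition}[Layout]
A layout $L$ consists of a nonempty group $A\subseteq[n]$, a length $M$, and for each $j\in A$ a set $B_j\subseteq[M]$ with $1\le|B_j|\le C_j$. It is complete if $|B_j|=C_j$ for all $j\in A$.
\end{definition}

Fix a complete layout. The samples $X^1,\dots,X^M$ determine a sign $s$ and a tuple $Y=(Y_j)_{j\in A}$ of leftover words:
\[
s=\prod_{j\in A}\sgn\big((X_j^t)_{t\in B_j}\big),\qquad Y_j=(X_j^t)_{t\in[M]\setminus B_j}.
\]
For a word $v$, let $w(v)=\prod_c N_c(v)!$, where $N_c(v)$ counts the occurrences of the letter $c$. For a tuple of words, let $w(y)=\prod_jw(y_j)$.

\begin{definition}[GDMI]
For a complete layout $L$, put $\Phi_L(y)=\E[s\,\mathbf 1(Y=y)]$ and
\[
\gdmi_L(X)=\sum_y\frac{\Phi_L(y)^2}{w(y)}.
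\]
\end{definition}

\begin{lemma}\label{lem:gdmi}
For every complete layout $L$ with group $A$, the measure $\gdmi_L$ satisfies:
\begin{description}
\item[Information-monotonicity] $\gdmi_L(\bS\cdot_jX)\le|\det\bS|\,\gdmi_L(X)$ for all $j\in A$ and all $\bS$.
\item[Non-negativity] $\gdmi_L(X)\ge0$, with equality if some $X_j$, $j\in A$, is independent of $X_{A\setminus\{j\}}$.
\item[Estimability] Let $(s,Y)$ come from samples $1,\dots,M$ and $(s',Y')$ from samples $M+1,\dots,2M$. Then $Z_L=ss'\,\mathbf 1(Y=Y')/w(Y)$ lies in $[-1,1]$ and has mean $\gdmi_L(X)$.
\item[Extension of DMI] If $A=\{i,j\}$ and $M=C_i=C_j=C$, then $\gdmi_L(X)=(C!\det\mathbf U_{ij})^2$, where $\mathbf U_{ij}$ is the joint distribution matrix of $X_i$ and $X_j$.
\end{description}
\end{lemma}

\begin{proof}
Let $\hat X=\bS\cdot_jX$. Given the signals, the letters $\hat X_j^t$ are independent. By the Leibniz formula, the conditional mean of $\sgn((\hat X_j^t)_{t\in B_j})$ is
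\[
\det\big(\bS(X_j^t,c)\big)_{t\in B_j,\,c\in[C_j]}=\sgn\big((X_j^t)_{t\in B_j}\big)\det\bS.
\]
The leftover word of $j$ passes, independently of this sign, through the kernel $\kappa(v,v')=\prod_t\bS(v^t,v'^t)$. So the coefficients $\hat\Phi_L$ for $\hat X$ satisfy
\begin{equation}\label{eq:transform}
\hat\Phi_L(v',y_{-j})=\det\bS\sum_v\Phi_L(v,y_{-j})\,\kappa(v,v').
\end{equation}
If $\det\bS=0$, monotonicity follows. Assume $\det\bS\ne0$.

Write $|z|=\sum_cz_c$ for $z$ in the orthant $\R_{\ge0}^{C_j}$. The gamma integral gives $w(v)=\int\prod_tz_{v^t}\,e^{-|z|}\,dz$ over the orthant. The map $z\mapsto z\bS$ is injective, sends the orthant into itself and preserves $|z|$. A change of variables therefore gives
\begin{equation}\label{eq:volume}
\sum_vw(v)\kappa(v,v')=\int\prod_t(z\bS)_{v'^t}\,e^{-|z\bS|}\,dz\le\frac{w(v')}{|\det\bS|}.
\end{equation}
For any real function $a$ on words, Cauchy--Schwarz and \eqref{eq:volume} yield
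\[
\frac1{w(v')}\Big(\sum_va(v)\kappa(v,v')\Big)^2\le\frac1{|\det\bS|}\sum_v\frac{a(v)^2}{w(v)}\,\kappa(v,v').
\]
Take $a=\Phi_L(\cdot,y_{-j})$ and sum over $v'$, using $\sum_{v'}\kappa(v,v')=1$. Then divide by $w(y_{-j})$ and sum over $y_{-j}$. By \eqref{eq:transform},
\[
\gdmi_L(\hat X)\le\frac{(\det\bS)^2}{|\det\bS|}\,\gdmi_L(X),
\]
which is the first property.

Non-negativity is clear. If $X_j$ is independent of $X_{A\setminus\{j\}}$, then resampling $X_j$ from its marginal leaves the law of $X_A$ unchanged. This strategy has determinant zero, so $\gdmi_L(X)=0$. The mean of $Z_L$ follows from the independence of the two blocks of samples. In the last property there are no leftover letters, and
\[
\Phi_L=\sum_{x,x'\in[C]^C}\sgn(x)\sgn(x')\prod_t\mathbf U_{ij}(x^t,x'^t)=C!\det\mathbf U_{ij}.\qedhere
\]
\end{proof}

\subsection{Positivity Analysis}

To make GDMI positive, we grow a layout one task at a time. Let $L$ be any layout, complete or not. A system of \emph{tests} $f$ consists of functions $f_j^t:[C_j]\to\R$ for $j\in A$ and $t\in[M]$. Define
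\begin{align}
\Psi_L(f)&=\E\prod_{j\in A}\Big[\det\big(f_j^{t'}(X_j^t)\big)_{t',t\in B_j}\prod_{t\notin B_j}f_j^t(X_j^t)\Big]\label{eq:psi1}\\
&=\sum_\sigma\Big(\prod_{j\in A}\sgn(\sigma_j)\Big)\prod_{t=1}^M\E\Big[\prod_{j\in A}f_j^{\sigma_j(t)}(X_j)\Big].\label{eq:psi2}
\end{align}
Here $\sigma=(\sigma_j)_{j\in A}$, and $\sigma_j$ ranges over the permutations of $[M]$ that fix every task outside $B_j$. Call $L$ \emph{live} if $\Psi_L(f)\ne0$ for some $f$.

If $L$ is complete, the $j$th determinant in \eqref{eq:psi1} is a constant times $\sgn((X_j^t)_{t\in B_j})$. Then $\Psi_L(f)$ is a linear combination of the numbers $\Phi_L(y)$. Hence
\begin{equation}\label{eq:live}
L\text{ complete and live}\quad\Longrightarrow\quad\gdmi_L(X)>0.
\end{equation}

\begin{lemma}\label{lem:grow}
Let $L$ be a live layout with group $A$ and length $M$, and let $j\in A$ have $|B_j|<C_j$. Each of the following steps produces a live layout of length $M+1$.
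\begin{description}
\item[Internal step] If $|B_j|<\dim W_j(A)$, add task $M+1$ to $B_j$.
\item[External step] Let $D\subseteq[n]\setminus A$ be inclusion-minimal with $W_j(A\cup D)\ne W_j(A)$, and let $t_0\in[M]\setminus B_j$. Add task $M+1$ to $B_j$, and add every $d\in D$ to the group with $B_d=\{t_0,M+1\}$.
\end{description}
\end{lemma}

\begin{proof}
Fix tests $f$ with $\Psi_L(f)\ne0$.

\emph{Internal step.} Let $r=|B_j|$. As a function of agent $j$'s tests on $B_j$, with the other tests fixed, $\Psi_L$ is a nonzero alternating $r$-linear form. Regard it as $\omega\in\bigwedge^r\R^{C_j}$. Choose a value $x$ of $X_{A\setminus\{j\}}$. On the new task, give each $k\ne j$ the indicator of $x_k$ as her test. Expand agent $j$'s determinant in \eqref{eq:psi1} along the new sample. As a function of her $r+1$ tests, the result is $\omega\wedge u_x$, where
\[
u_x=\big(\Pr[X_j=c,\ X_{A\setminus\{j\}}=x]\big)_c.
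\]
Some $r+1$ of the vectors $u_x$ are linearly independent. Extend them to a basis of $\R^{C_j}$. If $\omega\wedge u_x=0$ for all of them, then every basis wedge occurring in $\omega$ contains all $r+1$. This is impossible in degree $r$, so some $x$ works.

\emph{External step.} Choose $\varphi$ orthogonal to $W_j(A)$ but not to $W_j(A\cup D)$. There are indicator functions $g_k$, for $k\in(A\cup D)\setminus\{j\}$, with
\[
\gamma:=\E\Big[\varphi(X_j)\prod_kg_k(X_k)\Big]\ne0.
\]
By minimality, $\varphi$ is orthogonal to $W_j(A\cup D')$ for every $D'\subsetneq D$. Keep the old tests, give the members of $D$ the constant test $1$ on all old tasks, and use $\varphi$ and the $g_k$ on the new task.

Consider a nonzero term of \eqref{eq:psi2}, and let $t$ be the task whose factor contains $\varphi$. That factor must contain $g_d$ for every $d\in D$. Otherwise some member of $D$ has the test $1$ there, and the factor vanishes by orthogonality. Since $D\ne\emptyset$,
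\[
t\in(B_j\cup\{M+1\})\cap\{t_0,M+1\}=\{M+1\}.
\]
So all permutations fix $M+1$, and $\sigma_d$ is the identity for $d\in D$. The terms of this form sum to $\gamma\,\Psi_L(f)\ne0$.
\end{proof}

\subsection{A Four-sample Measure for Binary Signals}

For binary agents, a second measure saves two samples. Let $\mathcal N=\{j:C_j=2\}$ and $\Delta_j^{tt'}=X_j^t-X_j^{t'}$. For $A\subseteq\mathcal N$ with $|A|\ge2$ and $d=\max A$, put
\[
h_A=\begin{cases}
\prod_{j\in A}\Delta_j^{12}\Delta_j^{34}&\text{if $|A|$ is even},\\[3pt]
\Delta_d^{13}\Delta_d^{42}\prod_{j\in A\setminus\{d\}}\Delta_j^{12}\Delta_j^{34}&\text{if $|A|$ is odd}.
\end{cases}
\]
Sums over $A$ in this subsection range over these sets. With $\eta=1/(2\cdot32^n)$, define
\[
Z_{\rm bin}=\sum_A\eta^{|A|}h_A\in[-1,1],\qquad \bin(X)=\E Z_{\rm bin}.
\]
The mean of $h_A$ can be negative for odd $|A|$. The weights let smaller sets make up for this.

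\begin{lemma}\label{lem:bin}
For $j\in\mathcal N$, let $R_j(X)=\sum_{A\ni j}\eta^{|A|}\E h_A$. Then
\[
\bin(\bS\cdot_jX)=\bin(X)-\big(1-(\det\bS)^2\big)R_j(X),\qquad \bin(X)\ge R_j(X)\ge0.
\]
If $j$ belongs to an informative group contained in $\mathcal N$, then $R_j(X)>0$. If the coordinates of $X$ are independent, then $\bin(X)=0$.
\end{lemma}

\begin{proof}
The conditional mean of a binary report is an affine function of the signal, with slope $\bS(2,2)-\bS(1,2)=\det\bS$. Each member of $A$ contributes to $h_A$ two differences on disjoint samples. So agent $j$'s strategy multiplies $\E h_A$ by $(\det\bS)^2$ when $j\in A$. This proves the identity. Under independence, $\E h_A$ is a product of means of differences, so it is zero.

Let $\mu_B=\E\prod_{k\in B}(X_k-\E X_k)$ for $B\subseteq\mathcal N$. Then $|\mu_B|\le1$, $\mu_\emptyset=1$ and $\mu_{\{k\}}=0$. Fix $A\ni j$. Centering the variables does not change $h_A$. Expanding it writes $\E h_A$ as a sum of $4^{|A|}$ terms $\pm\mu_{A_1}\mu_{A_2}\mu_{A_3}\mu_{A_4}$, where each member of $A$ lies in exactly two of the sets $A_t\subseteq A$.

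The two sets containing $j$ both equal $A$ exactly when all members pick the same two samples. For even $|A|$ there are four such terms. For odd $|A|$ there are two, given by the samples $\{1,4\}$ and $\{2,3\}$. Each equals $+\mu_A^2$. Every other term has absolute value at most $m^2+m|\mu_A|$, where $m=\max\{|\mu_B|:j\in B\subsetneq A\}$. Since $4^nm|\mu_A|\le\mu_A^2+16^nm^2/4$,
\[
\E h_A\ge2\mu_A^2-4^n\big(m^2+m|\mu_A|\big)\ge\mu_A^2-16^n\sum_{B:\,j\in B\subsetneq A}\mu_B^2.
\]
A set $B$ has at most $2^n$ proper supersets, each of weight at most $\eta^{|B|+1}$. Summing gives
\begin{equation}\label{eq:R}
R_j(X)\ge(1-32^n\eta)\sum_{A\ni j}\eta^{|A|}\mu_A^2=\frac12\sum_{A\ni j}\eta^{|A|}\mu_A^2\ge0.
\end{equation}
Thus no strategy increases $\bin$. Making all reports constant shows that $\bin\ge0$ everywhere. Making only $j$'s report constant then shows $\bin(X)-R_j(X)\ge0$.

Finally, let $A_0\subseteq\mathcal N$ be informative and $j\in A_0$. The products of centered coordinates over subsets of $A_0\setminus\{j\}$ span all functions of $X_{A_0\setminus\{j\}}$. If $\mu_B=0$ whenever $j\in B\subseteq A_0$, then the nonzero function $c\mapsto c-\E X_j$ is orthogonal to $W_j(A_0)=\R^2$, which is impossible. So \eqref{eq:R} gives $R_j(X)>0$.
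\end{proof}

\section{GDMI-Mechanism}\label{sec:mech}

Which layouts are live depends on the prior. The designer need not know them: every complete layout gives a monotone, nonnegative measure, so she can pay for all of them.

\paragraph{GDMI-Mechanism} The $n$ agents receive $T$ tasks and do not communicate.
\begin{description}
\item[Report] Agent $j$ submits one element of $[C_j]$ for each task.
\item[Payment] Let $\mathcal L_i$ be the finite set of complete layouts of length at most $T/2$ whose group contains $i$. With the estimators evaluated on the reports, agent $i$ receives
\[
p_i=\sum_{L\in\mathcal L_i}Z_L+\begin{cases}Z_{\rm bin}&\text{if $C_i=2$ and $T\ge4$},\\0&\text{otherwise.}\end{cases}
\]
\end{description}

\paragraph{Normalization}
The payment $q_i=p_i/(1+|\mathcal L_i|)$ lies in $[-1,1]$ and gives the same incentives. The designer can also draw one of the $1+|\mathcal L_i|$ summands uniformly, after collecting the reports, and pay only that one. This has the same mean as $q_i$.

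\begin{theorem}[Main Theorem]\label{thm:main}
For all $n\ge2$, all $C_1,\dots,C_n\ge2$ and all $T$, GDMI-Mechanism is detail-free, minimal, monotone and centered, and its normalized expected payments lie in $[0,1]$. At every prior, it strictly rewards every member of an informative group $A$, within $A$, in each of the following cases:
\begin{enumerate}
\item[(a)] $A$ is a pair with $C$ choices each, and $T\ge2C$;
\item[(b)] all members of $A$ have two choices, and $T\ge4$;
\item[(c)] $A$ is arbitrary, and $T\ge6+2\sum_{j\in A}(C_j-2)$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(d)] Let $n\ge3$, $C_1\ge\dots\ge C_n$, $C_1\le C_2\cdots C_n$ and $T\ge\max\{2C_1,\,C_1+C_2+C_3\}$. Then, at Lebesgue-almost every prior, it strictly rewards every agent within $[n]$.
\end{enumerate}
\end{theorem}

Case (a) recovers the incentive guarantees of \cite[Theorem 5.1]{K20}. Case (b) strengthens them for binary questions with no additional tasks. Cases (c) and (d) allow different numbers of choices.

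Internal steps alone would spend $C_j-1$ tasks on each member $j$. The proof of (c) saves one task per member by admitting an agent only when someone already present needs her. She then enters with two tasks in her set, through a step that was needed anyway.

\begin{proof}
The reports are i.i.d.\ copies of $\hat X$. So $\E p_i$ is the sum of $\gdmi_L(\hat X)$ over $L\in\mathcal L_i$, plus possibly $\bin(\hat X)$. By Lemmas~\ref{lem:gdmi} and~\ref{lem:bin} and Fact~\ref{fact:det}, each summand lies in $[0,1]$, vanishes on independent reports, and does not increase when one agent applies a strategy. Applying the strategies one at a time proves the first sentence of the theorem.

For strictness, it suffices to find one summand that is positive when $i$ is truthful and drops when she uses a non-permutation strategy.

In case (b) this summand is $\bin$. While its members are truthful, $A$ is informative for the distribution of reports, whatever the outsiders play. So $\bin\ge R_i>0$, and Lemma~\ref{lem:bin} and Fact~\ref{fact:det} give the strict drop.

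In the other cases we find $L\in\mathcal L_i$ with $\gdmi_L(X)>0$ whose group lies in $A$, taking $A=[n]$ in case (d). This summand ignores the outsiders. Under a non-permutation strategy it falls to at most $|\det\bS_i|<1$ times its truthful value. In case (a), the last property in Lemma~\ref{lem:gdmi} supplies $L$. Cases (c) and (d) follow from the next two claims.

\begin{claim}\label{claim:all}
Let $A$ be informative and $i\in A$. There is a complete live layout of length at most $3+\sum_{j\in A}(C_j-2)$ whose group contains $i$ and lies in $A$.
\end{claim}

\begin{claim}\label{claim:generic}
Under the hypotheses of (d), at almost every prior, each $\mathcal L_i$ contains a live layout.
\end{claim}

By \eqref{eq:live}, these layouts have positive GDMI. Claim~\ref{claim:generic} is proved in Appendix~\ref{app}. We now prove Claim~\ref{claim:all}.

Start with the group $A'=\{i\}$, length $M=2$ and $B_i=\{1\}$. Constant tests show that this layout is live. We maintain a live layout with group $A'\subseteq A$ such that
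\begin{equation}\label{eq:inv}
M=3+\sum_{j\in A'}(|B_j|-2),\qquad |B_j\cap\{1,2\}|=1\quad\text{for all }j\in A'.
\end{equation}
Both conditions hold at the start. While the layout is incomplete, pick $j\in A'$ with $|B_j|<C_j$ and apply Lemma~\ref{lem:grow} as follows.

If $|B_j|<\dim W_j(A')$, take an internal step. Otherwise $\dim W_j(A')<C_j=\dim W_j(A)$. So there is an inclusion-minimal $D\subseteq A\setminus A'$ with $W_j(A'\cup D)\ne W_j(A')$. Take an external step with this $D$, and with $t_0$ the element of $\{1,2\}$ missing from $B_j$.

Either step raises $M$ and $|B_j|$ by one. Each new member has a set of size two that contains exactly one of the tasks $1,2$. So \eqref{eq:inv} is preserved. It bounds $M$ by $3+\sum_{j\in A}(C_j-2)$. The process therefore stops, at a complete live layout of at most this length.
\end{proof}

For every $C$, the mechanism goes beyond DMI-Mechanism already at $T=2C$.

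\begin{example}
Let four agents have signals in $\mathbb Z_C$, uniform subject to $X_1+X_2+X_3+X_4=0$. All pairs are independent, so DMI-Mechanism pays zero in expectation. Take $M=C$ and $B_j=[C]$ for all $j$, and let $f_j^t$ be the $t$th character of $\mathbb Z_C$. Complex tests are harmless because $\Psi_L$ is multilinear. Only the terms of \eqref{eq:psi2} with $\sigma_1=\dots=\sigma_4$ survive, and each equals $1$. So $\Psi_L(f)=C!$, and $2C$ tasks strictly reward all four agents within their group.
\end{example}

\section{Optimality of GDMI-Mechanism}\label{sec:opt}

This section shows that informative groups are necessary, and that the number of tasks in case (c) is nearly the least possible. The only property assumed at all priors is monotonicity.

\begin{theorem}[Limits of monotone mechanisms]\label{thm:opt}
Consider any monotone mechanism with $T$ tasks.
\begin{enumerate}
\item[(i)] At every prior, no expected payment depends on the strategies of the agents who belong to no informative group.
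\item[(ii)] If agent $j$'s strategy affects some expected payment at some prior, then $T\ge2C_j$.
\item[(iii)] Let $b_1,\dots,b_n$ be integers with $1\le b_1<C_1$, with $2\le b_j\le C_j$ for $j\ge2$, and with $\prod_{k\ne j}b_k\ge2C_j$ for all $j$. Suppose that, whenever $[n]$ is informative and the others are truthful, agent 1 strictly prefers the truth to uniformly random reports. Then
\[
T\ge2+2\sum_{j=1}^n(C_j-b_j).
\]
\end{enumerate}
\end{theorem}

Part (ii) is the bound of Kong \cite{K26}, restated for $n$ agents. Let $T^*$ be the least number of tasks with which some monotone mechanism, at every prior, strictly rewards every member of every informative group within that group.

\begin{corollary}\label{cor:opt}
Let $C_1\ge\dots\ge C_n\ge2$.
\begin{enumerate}
\item Some monotone mechanism strictly rewards all agents within $[n]$ at some prior if and only if $C_1\le C_2\cdots C_n$.
\item If all $C_j=2$, then $T^*=4$.
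\item If $n\ge3+\log_2C_1$, then $4+2\sum_j(C_j-2)\le T^*\le6+2\sum_j(C_j-2)$.
\item If $n\ge3$ and all $C_j=C\ge4$, then $2n\big(C-\lceil\sqrt{2C}\,\rceil\big)\le T^*\le2nC$.
\end{enumerate}
\end{corollary}

\begin{proof}
The mechanisms all come from Theorem~\ref{thm:main}. If $C_1>C_2\cdots C_n$, then agent 1 is in no informative group, and (i) applies. The lower bound in item 2 is (ii). For item 3, use (iii) with $b_1=1$ and all other $b_j=2$. For item 4, use (iii) with all $b_j=\lceil\sqrt{2C}\,\rceil<C$.
\end{proof}

We turn to the proof of Theorem~\ref{thm:opt}. The expected payment of a fixed agent is a homogeneous polynomial $F$ of degree $T$ in the probabilities of the report vector. We regard $F$ as a function on all real tensors in $\R^{C_1}\otimes\dots\otimes\R^{C_n}$, on which strategies act linearly. By monotonicity and homogeneity, applying a strategy to a nonnegative tensor does not increase $F$. Let $E_j$ be the action of agent $j$'s uniformly random strategy. Put $E_J=\prod_{j\in J}E_j$ and
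\[
G_j=F-F\circ E_j.
\]
The \emph{$j$th flattening} of a tensor is the matrix whose rows are indexed by the $j$th coordinate and whose columns are indexed by all the others.

\begin{lemma}[after Kong \cite{K26}]\label{lem:vanish}
The polynomial $G_j$ and its gradient vanish at every real tensor whose $j$th flattening has rank less than $C_j$.
\end{lemma}

\begin{proof}
Identify tensors with their $j$th flattenings and write $C=C_j$. Note that $G_j\ge0$ on nonnegative matrices.

Let $\mathbf V$ have last row zero and all other entries positive. Let $g_a$ be the gradient of $F$ at $\mathbf V$ with respect to row $a$. For $a<C$ and a vector $v\ge0$, move a small multiple of $v$ from row $a$ to row $C$. Merging letter $C$ into letter $a$ undoes the move, so the move does not decrease $F$. Hence $\langle g_C-g_a,v\rangle\ge0$ for all $v\ge0$. When $v$ is row $a$ itself, the move is also a strategy, so equality holds. Since row $a$ is positive, $g_a=g_C$.

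It follows that $F$ is constant on the convex set of such matrices with given column sums. The closure of this set contains the matrix with all mass in the first row. That matrix and $E_j\mathbf V$ are obtained from each other by strategies, so $F$ agrees on them. Thus $G_j(\mathbf V)=0$.

Now let $\mathbf P$ be a positive $C\times(C-1)$ matrix and $\mathbf Q$ a positive matrix with $C-1$ rows. Without changing $\mathbf{PQ}$, rescale so that the columns of $\mathbf P$ sum to one. Then $\mathbf{PQ}$ is obtained by a strategy of $j$ from the matrix $\mathbf V$ consisting of $\mathbf Q$ and a zero row. Both have the same image under $E_j$, so $0\le G_j(\mathbf{PQ})\le G_j(\mathbf V)=0$. As $\mathbf{PQ}$ is positive, it is a local minimum of $G_j$, and $\nabla G_j(\mathbf{PQ})=0$.

These are polynomial identities on an open set of pairs $(\mathbf P,\mathbf Q)$, so they hold for all real pairs. Every matrix of rank less than $C$ is such a product.
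\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part (i)]
Let $K$ be the union of the informative groups of the prior. It is informative or empty. Let $\hat U$ be the distribution of reports under any profile.

If $A\supsetneq K$, then $A$ is not informative, so some $j\in A$ has $\dim W_j(A)<C_j$. This $j$ is not in $K$. Strategies multiply the joint distribution matrix of $X_j$ and $X_{A\setminus\{j\}}$ on the left and right, which cannot raise its rank. Hence the $j$th flattening of $E_{[n]\setminus A}\hat U$ has rank less than $C_j$. By Lemma~\ref{lem:vanish},
\[
F(E_{[n]\setminus A}\hat U)=F(E_jE_{[n]\setminus A}\hat U).
\]
Start from $A=[n]$ and remove agents one at a time. We obtain $F(\hat U)=F(E_{[n]\setminus K}\hat U)$. The right side does not depend on the strategies outside $K$.
\end{proof}

\subsection{Task Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, parts (ii) and (iii)]
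We first turn Lemma~\ref{lem:vanish} into a condition on monomials. We then build a prior on which the conditions for different agents involve disjoint variables.

\paragraph{Changing coordinates}
In each $\R^{C_j}$, choose a basis $e_0,\dots,e_{C_j-1}$ in which $e_0$ is the uniform distribution and the other vectors have coordinate sum zero. A tensor has coordinates $a_\tau$ in the product basis, indexed by words $\tau=(\tau_1,\dots,\tau_n)$. Ranks of flattenings can be computed in these coordinates. The map $E_k$ sets $a_\tau$ to zero when $\tau_k\ne0$ and keeps the other coordinates.

Call $\{a_\tau:\tau_j=c\}$ the \emph{slice} $(j,c)$. When this slice is zero, the $j$th flattening is rank-deficient, so $G_j$ and its gradient vanish. Therefore
\begin{equation}\label{eq:slice}
\text{every monomial of $G_j$ has degree at least two in each slice $(j,c)$.}
\end{equation}
If $j$'s strategy affects $F$, then $G_j\ne0$. The $C_j$ slices of $j$ are disjoint, so $T\ge2C_j$. This proves (ii).

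\paragraph{Combining the agents}
For (iii), let $F$ be agent 1's expected payment, and put $F^*=\sum_{J\subseteq[n]}(-1)^{|J|}F\circ E_J$. For every $j$,
\begin{equation}\label{eq:mobius}
F^*=\sum_{J\subseteq[n]\setminus\{j\}}(-1)^{|J|}\,G_j\circ E_J.
\end{equation}
Composing with $E_J$ only deletes monomials. So by \eqref{eq:slice}, every monomial of $F^*$ has degree at least two in every slice of \emph{every} agent.

\paragraph{A hard prior}
Call a letter $c$ of agent $j$ \emph{low} if $c<b_j$, and \emph{high} otherwise. The letter $C_1-1$ of agent 1 is high. Let $\Omega$ consist of the word $\tau^*=(C_1-1,1,\dots,1)$ and of all words $\tau$ that have at most one high letter and satisfy $\tau_1\ne C_1-1$ and $\tau_2\ne0$.

Let $U$ have coordinate $1$ at the zero word, small coordinates $a_\tau$ for $\tau\in\Omega$, and coordinate $0$ elsewhere. Then $U$ is a probability distribution close to the uniform one.

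We claim that $[n]$ is informative for a generic choice of the $a_\tau$. It suffices to find, in each flattening, one position per row, in distinct columns, all belonging to $\Omega\cup\{0\}$. The corresponding minor is then a nonzero polynomial in the $a_\tau$. Call a column low if all its letters are low. For $j\ne2$, the $j$th flattening has at least $\frac12\prod_{k\ne j}b_k\ge C_j$ low columns with $\tau_2\ne0$.
\begin{itemize}
\item For $j\ge3$, all positions in these columns belong to $\Omega$.
\item For $j=1$, the same holds outside row $C_1-1$. Use $\tau^*$ for that row, and $C_1-1$ other such columns for the remaining rows.
\item For $j=2$, use the zero word for row $0$. Use distinct nonzero low columns for the other rows; there are at least $2C_2-1$ of them.
\end{itemize}
Fix such a generic $U$. By hypothesis, $G_1(U)>0$.

\paragraph{Counting degrees}
The only word of $\Omega\cup\{0\}$ in the slice $(1,C_1-1)$ is $\tau^*$, and every $E_k$ deletes it. So Lemma~\ref{lem:vanish} gives $G_1(E_JU)=0$ for every nonempty $J\subseteq[n]\setminus\{1\}$. By \eqref{eq:mobius}, $F^*(U)=G_1(U)>0$.

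Hence $F^*$ has a monomial, of degree $T$, that uses only words in $\Omega\cup\{0\}$. Consider the slice $(2,0)$ and the $\sum_j(C_j-b_j)$ slices of high letters. Each word in $\Omega\cup\{0\}$ lies in at most one of them, and the monomial has degree at least two in each. Thus $T\ge2+2\sum_j(C_j-b_j)$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:con}

With i.i.d.\ tasks and consistent strategies, a monotone mechanism with a fixed number of tasks can strictly reward an agent exactly when she belongs to an informative group. One detail-free mechanism does so for all such agents and all priors at once. Binary questions need four tasks for any number of agents. For $C\ge3$ choices each and $n\ge3+\log_2C$, covering every informative group takes between $2n(C-2)+4$ and $2n(C-2)+6$ tasks. We have not closed this gap of two.

Our guarantees concern expected payments, and we make no claim about the size of the incentives. The normalized payments can be exponentially small in the size of the problem, and the weights were chosen for ease of proof. Finding weights with a good ratio of mean to variance is a natural next step.

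The lower bound rests on a special prior, and Theorem~\ref{thm:main}(d) shows that typical priors are much cheaper. When $C_1\le C_2\cdots C_n$, the number of tasks needed to serve everyone at almost every prior lies between $2C_1$ and $3C_1$. It equals $2C_1$ when $n\ge3$ and $C_2+C_3\le C_1$. We do not know its value for three agents with distinct but nearly equal numbers of choices.

\begin{thebibliography}{99}
\small
\bibitem{A26} A.~Aznag, R.~Bowers, R.~Cummings, J.~Hartline, M.~vonAllmen, and B.~Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.
\bibitem{Cay} A.~Cayley. On the theory of linear transformations. \emph{Cambridge Mathematical Journal}, 4, 1845.
\bibitem{CFKY} Y.~Chen, S.~Feng, P.~Kattuman, and F.-Y.~Yu. Data reliability scoring. arXiv:2510.17085, 2025.
\bibitem{Cs} I.~Csisz\'ar. Information-type measures of difference of probability distributions and indirect observations. \emph{Studia Sci. Math. Hungar.}, 2, 1967.
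\bibitem{DG} A.~Dasgupta and A.~Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In \emph{WWW}, 2013.
\bibitem{F26} R.~Frongillo. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618, 2026.
\bibitem{K20} Y.~Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In \emph{SODA}, 2020. arXiv:1911.00272.
\bibitem{K22} Y.~Kong. More dominantly truthful multi-task peer prediction with a finite number of tasks. In \emph{ITCS}, 2022. arXiv:2103.02214.
\bibitem{K24} Y.~Kong. Dominantly truthful peer prediction mechanisms with a finite number of tasks. \emph{Journal of the ACM}, 2024.
\bibitem{K26} Y.~Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.
\bibitem{KS} Y.~Kong and G.~Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. \emph{ACM Trans. Econ. Comput.}, 7(1), 2019.
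\bibitem{MRZ} N.~Miller, P.~Resnick, and R.~Zeckhauser. Eliciting informative feedback: The peer-prediction method. \emph{Management Science}, 51(9), 2005.
\bibitem{P04} D.~Prelec. A Bayesian truth serum for subjective data. \emph{Science}, 306, 2004.
\bibitem{SAFP} V.~Shnayder, A.~Agarwal, R.~Frongillo, and D.~C.~Parkes. Informed truthfulness in multi-task peer prediction. In \emph{EC}, 2016.
\bibitem{SZ} B.~Sturmfels and P.~Zwiernik. Binary cumulant varieties. \emph{Annals of Combinatorics}, 17, 2013.
\bibitem{VDD} F.~Verstraete, J.~Dehaene, and B.~De~Moor. Normal forms and entanglement measures for multipartite quantum states. \emph{Physical Review A}, 68:012103, 2003.
\bibitem{ZYC} S.~Zheng, F.-Y.~Yu, and Y.~Chen. The limits of multi-task peer prediction. In \emph{EC}, 2021. arXiv:2106.03176.
\end{thebibliography}

\appendix
\section{Additional proof}\label{app}

\begin{proof}[Proof of Claim~\ref{claim:generic}]
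For fixed tests, $\Psi_L(f)$ is a polynomial in the prior. So a layout that is live at one prior is live at almost every prior. It suffices to find, for each $i\ne1$, a suitable layout whose group contains $1$ and $i$. We use two constructions, renaming tasks and letters as convenient.

\paragraph{Stars}
Suppose $D\subseteq[n]\setminus\{1\}$ satisfies
\begin{equation}\label{eq:star}
1+\sum_{j\in D}(C_j-1)\le C_1\le\prod_{j\in D}C_j.
\end{equation}
Choose a set $O$ of $C_1$ points in the box $\prod_{j\in D}\{0,\dots,C_j-1\}$ that contains all coordinate axes. Index both the tasks and agent 1's letters by $O$. Let $B_1=O$, and for $j\in D$ let $B_j$ be the $j$th axis, including the origin. This is a complete layout of length $C_1$.

Take a prior in which $X_1$ is uniform on $O$ and $X_j$ is its $j$th coordinate for $j\in D$. On task $o$, let agent 1's test be the indicator of $o$, and agent $j$'s test the indicator of $o_j$. A term of \eqref{eq:psi2} is nonzero exactly when $\sigma_1(o)_j=\sigma_j(o)_j$ for all $o\in O$ and $j\in D$.

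In such a term, $\sigma_1$ fixes each point off the axes and agrees with $\sigma_j$ on $B_j\setminus\{0\}$. So $\sigma_1(0)$ lies on an axis, and at most one $\sigma_j$, $j\in D$, moves the origin. These $\sigma_j$ therefore have disjoint supports, and their product is $\sigma_1$. Every nonzero term thus has sign $+1$. The identity term is nonzero, so the layout is live.

\paragraph{Triangles}
Consider three agents, temporarily called $1,2,3$, with $a\ge b\ge c\ge2$ choices and $a<b+c-1$. Choose $a'\in\{a-1,a\}$ so that $a'+b+c$ is odd. Use a task $0$ and disjoint sets of further tasks $I_{12},I_{13},I_{23}$ of sizes
\[
\frac{a'+b-c-1}2,\qquad\frac{a'+c-b-1}2,\qquad\frac{b+c-a'-1}2.
\]
These are nonnegative integers. Write $I_{kj}=I_{jk}$, and put $B_j=\{0\}\cup I_{jk}\cup I_{jl}$ for $\{j,k,l\}=\{1,2,3\}$. The sets $B_j$ have sizes $a',b,c$, and the length is $(a'+b+c-1)/2$.

Name $|B_j|$ of agent $j$'s letters after the elements of $B_j$. For a task $o$, let $x_j(o)=o$ if $o\in B_j$, and $x_j(o)=0$ otherwise. Take a prior in which $X_j=x_j(o)$ for one uniformly random task $o$. Let $f_j^t$ be the indicator of $x_j(t)$.

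Consider a nonzero term of \eqref{eq:psi2}. For $o\in I_{jk}$, agent $j$ sees $o$ exactly when agent $k$ does. Hence $\sigma_j^{-1}(o)=\sigma_k^{-1}(o)$, and this task lies in $B_j\cap B_k=I_{jk}\cup\{0\}$. Let $\pi_{jk}$ be the unique permutation of $I_{jk}\cup\{0\}$ that agrees with $\sigma_j^{-1}$ on $I_{jk}$. The factor of task $0$ cannot test for two different nonzero letters, so at most one of the three $\pi_{jk}$ moves $0$. They therefore have disjoint supports, and $\sigma_j^{-1}=\pi_{jk}\pi_{jl}$. Each $\sgn(\pi_{jk})$ occurs twice in $\prod_j\sgn(\sigma_j)$, so the term is positive. The identity term is nonzero, so the layout is live at this prior, and hence at almost every prior.

If $a'=a$, the layout is complete. If $a'=a-1$, note that $a\le bc$, so $\dim W_1(\{1,2,3\})=a$ at almost every prior. One internal step then completes the layout. In both cases the length is at most $(a+b+c)/2$.

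\paragraph{Choosing the group}
Start with $D=\{i\}$. Add agents other than $1$, in nonincreasing order of their numbers of choices, until $\prod_{j\in D}C_j\ge C_1$.

If $|D|=1$, then $C_i=C_1$ and \eqref{eq:star} holds.

If $|D|\ge3$, let the last two agents added have $b\ge c$ choices, and let $q\ge2$ be the product of $C_j$ over the rest of $D$. The stopping rule gives $qb<C_1$. The sum of $C_j-1$ over the rest of $D$ is at most $q-1$. Using $(b-1)(q-2)\ge0$,
\[
1+\sum_{j\in D}(C_j-1)\le q+2(b-1)\le qb<C_1,
\]
so \eqref{eq:star} holds again.

If $|D|=2$, then either \eqref{eq:star} holds or the triangle construction applies to $\{1\}\cup D$.

In every case we obtain a complete layout that contains $1$ and $i$, is live at almost every prior, and has length at most $\frac12\max\{2C_1,\,C_1+C_2+C_3\}\le T/2$.
\end{proof}

\end{document}
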